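\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{\textit{#1.}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Simpler Analysis of Parallel Change Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Change propagation updates the result of a program after an edit to its input by rerunning only the reads that see new values. For deterministic nested-parallel programs with write-once shared variables, Anderson, Blelloch, Baweja and Acar bound its cost by $O(W_\Delta+R_\Delta h)$ expected work and $O(sh)$ span with high probability. Here $W_\Delta$ is the computation distance, $R_\Delta$ the number of affected reads, $s$ the span of the program, and $h$ the height of its trace.

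We give a short, complete proof of these bounds. It rests on one lemma: propagation behaves exactly like a fresh run with the unaffected subtrees cut off. Correctness and both bounds follow without amortization or dynamic hash tables. The only randomized step is one semisort at the end, and the span bound holds in the worst case. We work in the binary-forking model, and implement their mark-and-traverse algorithm with test-and-set marks, arrays of readers, and a lockstep schedule whose cost is included in the bounds.
\end{abstract}

\section{Introduction}

In self-adjusting computation, a static program is made dynamic by recording how it ran~\cite{ABH02,ABHVW04}. When the input is edited, a \emph{change propagation} algorithm uses the record to find the reads that now see different values, and reruns the code that depends on them. One wants the cost of this to be close to the \emph{computation distance}, the amount of work on which the old and new runs differ.

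Anderson, Blelloch, Baweja and Acar~\cite{ABBA21} obtained such a guarantee for nested-parallel programs. Their programs share data through write-once cells called \emph{modifiables}, and a run is recorded as an \emph{RSP tree} of reads, sequential compositions and parallel compositions. A write that alters a modifiable marks the paths from its readers to the root, and a traversal follows the marks down to the reads that must be rerun. We give a simpler proof of their main theorem, in the following form.

\begin{theorem}[Efficiency]\label{thm:main}
Let $A$ be a deterministic nested-parallel program. Suppose that its runs on inputs $I$ and $I'$ have span at most $s$, write each modifiable at most once, and never read one before it has a value. Let $h$ be the larger height of their RSP trees $T$ and $T'$, let $W_\Delta$ be their computation distance, and let $R_\Delta$ be the number of affected readers. In the binary-forking model, change propagation as implemented in Section~\ref{sec:alg} turns the stored run on $I$ into the stored run on $I'$ in $O(W_\Delta+R_\Delta h)$ expected work and $O(sh)$ worst-case span.
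\end{theorem}

\noindent The programs and parameters are those of~\cite[Theorem~1.1]{ABBA21}, where the span bound holds with high probability. All data structures are restored within the stated cost, so the theorem applies to each update in a sequence.

The only earlier proof that we know is the sketch in~\cite{ABBA21}. We dispense with three of its ingredients.
\begin{itemize}[leftmargin=12pt]
\item \emph{Separate arguments for correctness and cost.} Here one lemma identifies the computation that the algorithm performs, and both are read from it.
\item \emph{Amortization of marks against later traversals and deletions.} Here every mark lies in a set that is determined by the two runs, and is set once.
\item \emph{A dynamic hash table for each modifiable.} Here reader sets are arrays, and probability plays no part in the span analysis.
\end{itemize}

\noindent We add one standard device, which is to run the traversal in lockstep rounds. The sketch does not discuss markings that overlap in time with the traversal, and a complete proof has to deal with them: under an arbitrary asynchronous schedule, the pseudocode printed in~\cite{ABBA21} can skip an affected reader (Section~\ref{sec:impl}). This is why Theorem~\ref{thm:main} specifies an implementation.

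\subsection{Technical Overview}

Let $U$ consist of the affected readers and their ancestors. If we knew $U$ in advance, we could walk through it in program order and rerun the affected readers. We call this the \emph{pruned run}. It has work $O(W_\Delta+|U|)$, and its span is $O(s)$ because it is a run of $A$ with parts left out.

The main lemma says that the algorithm performs the pruned run. The key point is that a node $v\in U$ is marked before it is tested. To see this, take the leftmost affected reader below $v$. The change that affects this reader comes from the input or from an affected reader further left. It therefore comes from outside the subtree of $v$, and has already happened.

It remains to pay for marking. Marks fall only on $U$ and on subtrees that are being replaced, which gives the work bound. Marking and scheduling stretch each of the $O(s)$ rounds by a factor of $O(h)$, which gives the span bound.

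\subsection{Related Work}

\myparagraph{RSP trees} The framework, the cost measure and the mark-and-traverse algorithm are due to Anderson et al.~\cite{ABBA21}. We also keep several ideas from their sketch: counting the paths to the affected readers, noting that marked nodes are either traversed or discarded, allowing $O(h)$ span per instruction, and postponing changes to reader sets. We assume none of their results.

\myparagraph{Round-synchronous computations} Acar, Anderson, Blelloch, Dhulipala and Westrick~\cite{AABDW20} analyze change propagation for programs that are written in rounds. They keep reader sets in arrays with back pointers, using a semisort in each round and amortized lazy deletion. We use this representation, but semisort once and fill the gaps immediately. Our rounds are only a schedule and do not restrict the program.

\myparagraph{Standard techniques} Proving change propagation correct by comparison with a fresh run is familiar from the sequential setting~\cite{ABH02,ABD07}. Level-by-level scheduling goes back to Brent~\cite{Brent74}; see~\cite{BG96} for nested parallelism. Using test-and-set to let only one thread climb past a tree node appears, for example, in~\cite{BFGS20}. Storing an array in blocks of doubling size is also standard; see~\cite{Kat16}.

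\subsection{Model of Computation}

We measure work and span in the binary-forking model~\cite{BFGS20}. Asynchronous threads share a memory, and one instruction can fork, join, test-and-set a bit, or allocate or free an uninitialized block. A parallel loop, prefix sum or filter over $N$ items takes $O(N)$ work and $O(\log N)$ span. All bounds suppress an additive constant.

We use one further published result. A \emph{semisort} reorders $N$ records so that equal keys are adjacent. It can be done in $O(N)$ expected work, with span $O(\log N)$ with probability at least $1-1/N$~\cite{GSSB15,BFGS20}. It requires random hash values for the keys. Our keys are modifiables, and each can store its own random value.

\section{Framework}\label{sec:framework}

We recall the framework of~\cite{ABBA21}.

\myparagraph{Programs} Besides ordinary instructions on local variables, a program can allocate a modifiable and use three primitives. The call $\mathbf{write}(m,x)$ stores $x$ in the modifiable $m$. The call $\mathbf{par}(f,g)$ runs $f$ and $g$ in parallel. The call $\mathbf{read}((m_1,\dots,m_k),r)$ \emph{fetches} the values of $k$ distinct modifiables and passes them to the \emph{reader function} $r$. Information leaves a reader function only through modifiables.

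An \emph{input} assigns values to some modifiables, all of which the run reads and none of which it writes. Programs are deterministic. A run writes each other modifiable at most once, and every fetch of it is preceded by that write. Throughout, ``precedes'' refers to the partial order given by forks and joins.

\myparagraph{RSP trees} A run is recorded as a binary tree of R, S and P nodes, starting from an S node. A \textbf{read} or \textbf{par} issued at a node gives it an R or P node as left child, and an S node for the continuation as right child. The children of a P node are S nodes for the two branches. An R node begins with its fetches, and its subtree records the run of its reader function. Thus each node executes some instructions of its own and then its children, in parallel at a P node and from left to right otherwise. By determinism, the instructions of a node are determined by the values fetched at it and at its ancestors.

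A node counts as its own ancestor. For nodes $u$ and $v$ with disjoint subtrees, $u$ \emph{precedes} $v$ if $u$ is to the left of $v$ and their lowest common ancestor is not a P node. This is exactly when instructions in the subtree of $u$ precede those in the subtree of $v$.

\myparagraph{Costs} Each fetch and each write is one instruction, and we count at least one instruction for every node. For the constant-time reads of~\cite{ABBA21}, these conventions affect only the constants in Theorem~\ref{thm:main}.

\section{Change Propagation Algorithm}\label{sec:alg}

\myparagraph{Stored runs} A run is \emph{stored} if the following hold.
\begin{itemize}[leftmargin=12pt]
\item Each modifiable that has a value in the run holds that value.
\item The RSP tree is kept with parent pointers. Each R node keeps the closure of its reader function and a record of each of its fetches. Each node has two bits, \emph{mark} and \emph{flag}, both zero.
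\item Each modifiable $m$ has an array $m.\mathit{readers}$ of the records of its fetches. Each record points to its R node.
\end{itemize}
An update is given as the list of inputs whose values in $I'$ differ from their stored values. Algorithm~\ref{alg:update} processes it.

\begin{algorithm}[ht]
\caption{Change propagation}\label{alg:update}
\small
\begin{algorithmic}[1]
\Function{Update}{}
  \State in parallel, store the new value of each listed input $m$ and call \textsc{Mark}$(m)$\label{line:input}
  \State run \textsc{Propagate}(root) in rounds\label{line:rounds}
  \State clean up
\EndFunction
\Function{Mark}{$m$}
  \For{each node $v$ with a record in $m.\mathit{readers}$, in parallel,}
    \State $v.\mathit{flag}\gets 1$
    \While{$v\neq\bot$ and test-and-set$(v.\mathit{mark})$ returns $0$}
      \State $v\gets v.\mathit{parent}$
    \EndWhile
  \EndFor
\EndFunction
\Function{Propagate}{$v$}
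  \If{$v\neq\bot$ and $v.\mathit{mark}=1$}
    \If{$v.\mathit{flag}=1$}
      \State set aside the children and records of $v$, and rerun its read, building a new subtree
    \ElsIf{$v$ is a P node}
      \State call \textsc{Propagate} on both children in parallel
    \Else
      \State \textsc{Propagate}$(v.\mathit{left})$; \textsc{Propagate}$(v.\mathit{right})$
    \EndIf
  \EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

\myparagraph{Rounds} On Line~\ref{line:rounds}, the running threads of \textsc{Propagate}, including those inside reruns, are kept in an array. A round has three steps, each of which finishes before the next begins.
\begin{enumerate}[leftmargin=16pt]
\item In a parallel loop, every thread executes one instruction. A fork leaves two threads. At a join, decided by test-and-set, the first thread to arrive ends and the second continues.
\item In a parallel loop, \textsc{Mark} is called on each modifiable whose content was just altered.
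\item A prefix sum packs the remaining threads into a new array.
\end{enumerate}
Whoever sets a mark goes on to the parent, and no bit is cleared before the cleanup. Hence, at the start of each round,
\begin{equation}\label{eq:marks}
\text{the marked nodes are exactly the ancestors in $T$ of the flagged nodes.}
\end{equation}

\myparagraph{Cleanup} The reader arrays are not modified during the rounds. Afterwards we walk down from the root through the marked nodes, as far as the first flagged node on each path, and clear their bits. From each flagged node reached, we collect the records in its old and new subtrees. We then delete the old records from the reader arrays and insert the new ones. This takes one semisort and some prefix sums (Lemma~\ref{lem:arrays}).

\section{Analysis}

\myparagraph{Setting} Let $E$ be the stored run on $I$, and let $E'$ be the run on $I'$. Walk down their trees $T$ and $T'$ together, stopping at any R node that fetches different values in the two runs. By determinism, the trees agree on the nodes reached. We identify these nodes and call them \emph{common}.

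\begin{definition}[Affected readers and computation distance~\cite{ABBA21}]
The R nodes at which the walk meets different values are the \emph{affected readers}, and $R_\Delta$ is their number. The \emph{old body} and \emph{new body} of an affected reader are its subtrees in $T$ and $T'$, including the reader itself. The \emph{computation distance} $W_\Delta$ is the total number of instructions in all old and new bodies.
\end{definition}

\noindent A modifiable allocated outside the bodies is the same in both runs. One allocated in a new body starts with no value and no readers. Call a modifiable \emph{changed} if it has a value in $E'$ that it did not hold before the update.

\begin{lemma}\label{lem:static}
\emph{(a)} Every fetch of a changed modifiable and every write to one, in either run, lies in a body.
\emph{(b)} Every affected reader fetches a changed modifiable.
\end{lemma}

\begin{proof}
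The values in $E$ are the stored ones. Outside the bodies, the two runs execute the same instructions on the same values, which gives~(a). An affected reader fetches the same modifiables in both runs and gets a different value from one of them, which gives~(b).
\end{proof}

Let $U$ be the set of ancestors of affected readers, so that $|U|\le R_\Delta(h+1)$. The course of \textsc{Propagate} is determined by the answers to its mark tests, flag tests and fetches.

\begin{definition}[Pruned run]
The \emph{pruned run} is the execution of \textsc{Propagate}\textup{(root)} in which the mark test at $v$ succeeds exactly when $v\in U$, the flag test succeeds exactly when $v$ is affected, and each fetch returns its value in $E'$.
\end{definition}

\noindent The pruned run tests only common nodes, and executes exactly the new bodies. It composes children as $E'$ does, so it respects the order ``precedes''.

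\begin{lemma}\label{lem:main}
Line~\ref{line:rounds} executes the pruned run. At all times, every flagged node lies in an old body, and every marked node lies in $U$ or in an old body.
\end{lemma}

\begin{proof}
We use induction on the rounds. Suppose that all answers in earlier rounds were those of the pruned run. Then every write so far is a write of $E'$. Since $E'$ writes each modifiable at most once, \textsc{Mark} has been called exactly on the changed inputs and on the changed modifiables written in earlier rounds. By Lemma~\ref{lem:static}(a), all flagged nodes lie in old bodies, and by~\eqref{eq:marks}, all marked nodes lie in $U$ or in old bodies. We check the answers of the current round.

\emph{A fetch of $m$.} If $m$ is not changed, it has held the right value throughout. If $m$ is changed, it is an input, or its write lies in a new body by Lemma~\ref{lem:static}(a). That write precedes the fetch, so it took place in an earlier round. In both cases $m$ holds its value in $E'$.

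\emph{A test that should fail.} The only common nodes in old bodies are the affected readers. So a common node outside $U$ is unmarked, and a common node that is not affected is unflagged.

\emph{A test that should succeed.} Let $v\in U$ be the node tested, and let $u$ be the leftmost affected reader in its subtree. By Lemma~\ref{lem:static}(b), $u$ fetches a changed modifiable $m$. We claim that \textsc{Mark}$(m)$ has been called. This is clear if $m$ is an input. Otherwise $m$ is written in the new body of an affected reader $u'$. The write precedes the fetch, and the body of $u$ begins with its fetches, so $u'\neq u$ and $u'$ precedes $u$. By the choice of $u$, the node $u'$ is outside the subtree of $v$. Hence $u'$ precedes $v$, and its rerun has finished, which proves the claim. Thus $u$ is flagged, and $v$ is marked by~\eqref{eq:marks}. If $v$ is affected, then $v=u$ and the flag test succeeds too.
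\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} By Lemma~\ref{lem:main}, each old body is replaced by the corresponding new one, so the tree becomes $T'$. By Lemma~\ref{lem:static}(a), every changed modifiable receives its new value. The cleanup walks through $U$, which contains all surviving nodes with a nonzero bit, and replaces the records of the old bodies with those of the new ones. So $E'$ is stored.

\emph{Work.} The pruned run has $O(|U|+W_\Delta)$ instructions, and scheduling costs $O(1)$ for each. By Lemma~\ref{lem:static}(a), the two runs contain at most $W_\Delta$ fetches of changed modifiables. This bounds the number of changed inputs. It also bounds the number of records scanned by \textsc{Mark}, which is called once for each changed modifiable. The climb from a record costs $O(1)$ plus the number of marks it sets, and at most $|U|+W_\Delta$ marks are set, by Lemma~\ref{lem:main}. The cleanup visits $U$ and the bodies, and passes at most $W_\Delta$ records to Lemma~\ref{lem:arrays}. The expected total is
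\[
O(W_\Delta+|U|)=O(W_\Delta+R_\Delta h).
\]

\emph{Span.} The pruned run arises from $E'$ by dropping subtrees and instructions and adding $O(1)$ overhead per remaining node and instruction. It therefore has span $O(s)$. Each instruction executes in the round after its last predecessor, so there are $O(s)$ rounds. Forks are nested at most $h$ deep, so a round has at most $2^h$ threads. A reader array has at most $|T|<2^{h+1}$ records, and a climb visits at most $h+1$ nodes. Hence a round has span $O(h)$.

A run of span $s$ has at most $2^s$ instructions, so $\log W_\Delta=O(s)$; also $h\le s$. Thus Line~\ref{line:input} and the call to Lemma~\ref{lem:arrays} have span $O(s)$. So does collecting the records, which takes one pass over the visited nodes to count them and another to place them in an array. The total span is $O(sh)$.
\end{proof}

\myparagraph{The initial run} To store the first run, execute $A$ while building its tree, and then insert all records by Lemma~\ref{lem:arrays}. For a run of work $W$ and span $s$, this takes $O(W)$ expected work and $O(s)$ span.

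\section{Implementation Details}\label{sec:impl}

\myparagraph{Reader arrays} An array of length $\ell$ is kept in a doubly linked list of blocks of sizes $1,2,4,\dots$, with a pointer to the last block. Blocks are allocated when first needed and freed when empty, so resizing copies nothing. We can loop over the last $j$ cells, and in particular over the whole array, in $O(j)$ work and $O(\log\ell)$ span. Each record stores the index and address of its cell.

\begin{lemma}\label{lem:arrays}
A batch of $N$ insertions and deletions of given records, on reader arrays of length at most $L$, takes $O(N)$ expected work and $O(\log(N+L))$ worst-case span.
\end{lemma}

\begin{proof}
Semisort the requests by modifiable. If the semisort exceeds its $O(\log N)$ span bound, abandon it and sort by comparing all pairs, in $O(N^2)$ work and $O(\log N)$ span. This happens with probability at most $1/N$, so the expected work is $O(N)$.

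Now treat the arrays in parallel. Suppose that one has length $\ell$ and receives $d$ deletions and $i$ insertions, and let $\ell'=\ell-d+i$. Blank the deleted cells, and append blank cells if $\ell'>\ell$. The records that need a place are the new ones and those beyond position $\ell'$. Since $\ell'$ records remain in all, there are exactly as many blank cells among the first $\ell'$. List these records and these cells by filtering the $d+i$ requests and the $|\ell-\ell'|\le d+i$ cells between the old and new ends. Put the $j$th record in the $j$th blank cell, update its stored position, and cut the array to length $\ell'$. This takes $O(d+i)$ work and $O(\log(N+L))$ span.
\end{proof}

\myparagraph{Why marking is synchronized} The following example is not needed for the proof. It shows what can happen without~\eqref{eq:marks}. In the pseudocode of~\cite{ABBA21}, a climb stops when it sees a marked parent, even if the climb that marked that parent is unfinished. Consider a program with inputs $x$ and $y$ that runs the sequence $a;c;u$ in parallel with $b$:
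\begin{center}
\begin{tabular}{ll}
$a$: & read $x$ and copy it to $m$; if it is $0$, also write $0$ to $m'$;\\
$c$: & read $y$ and do nothing;\\
$u$: & read $m$ and copy it to the output; if it is $0$, make a nested read of $m'$;\\
$b$: & read $x$; if it is $1$, write $1$ to $m'$.
\end{tabular}
\end{center}
The runs with $x=0$ and $x=1$ both obey Section~\ref{sec:framework}. Let $S_0,S_1,S_2$ be the parents of $a,c,u$. They form a downward path.

Change $x$ from $0$ to $1$, so that $a$ and $b$ are rerun in parallel. The write in $b$ starts a climb from the old nested read of $m'$. Suppose that this climb marks $u$ and $S_2$ and is then delayed. The write in $a$ starts a climb from $u$, which stops because $S_2$ is marked. The traversal now finds $S_1$ unmarked and skips it, so the output stays $0$. With rounds, both climbs finish before another mark is tested.

\section{Conclusion}

When marking is kept apart from traversal, change propagation on an RSP tree executes exactly the pruned run. For deterministic write-once programs, this one fact gives correctness and reduces the bounds of Anderson et al.\ to counting nodes and rounds. The synchronization fits within the $O(h)$ span per instruction that marking already needs, and randomness is used only to group the final changes to the reader arrays.

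\end{document}
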